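# Smoothing splines with fewer basis functions than the effective dimension via response-guided space-filling selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing spline fitted to $n$ observations is usually approximated from $q\ll n$ of its basis functions. If these are chosen without the responses, the full-sample convergence rate is kept only when $q$ is at least of the order of the effective dimension $N$. We show that $q=o(N)$ suffices for tensor-product splines when a space-filling design is rearranged according to the responses.

For models with two-way interactions, put $M=(n/\log n)^{1/(pr+1)}$, where $r>1$ describes the spline and $p\in[1,2]$ the true function. Then $N\asymp M\log n$. For any fixed number of predictors, the essential number of basis functions has exact order $M(\log n)^{1/r}$ when $p=2$. Its order lies between $M$ and $M\log\log n$ when $p<2$. We also treat higher-order interactions.

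## 1 Introduction

Suppose we observe $y_i=\eta_0(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$, with $x_i\in[0,1]^d$. The smoothing spline estimator of $\eta_0$ minimizes

$$
\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta) \tag{1}
$$

over a reproducing kernel Hilbert space $\mathcal H$, where $J$ is a roughness penalty (Gu, 2013). A direct solution takes $O(n^3)$ operations. Keeping $q$ of the $n$ basis functions lowers this to $O(nq^2)$. The smallest order of $q$ that preserves the convergence rate is the essential number of basis functions.

Gu and Kim (2002) and Ma et al. (2015) showed that $q\asymp n^{2/(pr+1)+\delta}$ suffices for any $\delta>0$. Meng et al. (2020) selected the observations nearest to a low-discrepancy design and obtained $q\asymp n^{(1+\delta)/(pr+1)}$. Their theorem requires $q=O(n^{1/d})$, which limits the dimension, and a uniform bound on the variation of products of eigenfunctions. Meng et al. (2022) handled nonuniform predictors with a Hilbert curve.

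The kernel literature measures $q$ against the effective dimension $N$. Random selection needs $O(N\log n)$ basis functions (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015). Order $N$ is reached by Gaussian sketches (Yang et al., 2017). In the related approximation problems it is reached by volume sampling, subsampling and corrected sparse grids (Belhadji et al., 2020; Dolbeault et al., 2023; Dũng, 2026; Käßemodel et al., 2026).

No space chosen without the responses can have dimension of smaller order than $N$. For noiseless approximation by freely placed translates, the bounds of Dũng and Micchelli (2013) leave room for one logarithm below this barrier. We know of no published basis selection result for splines that passes it.

In this paper we pass the barrier for tensor-product splines, using only basis functions centred at observations. We also drop the restriction on $d$ and the eigenfunction conditions of Meng et al. (2020), and we prove lower bounds for all selection rules. The table gives the orders for two-way interaction models, which are the models fitted in their simulations.

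| Method | Order of $q$, with $M=(n/\log n)^{1/(pr+1)}$ |
|---|---|
| Meng et al. (2020), $d\le pr+1$ | $M^{1+\delta}$ |
| Rudi et al. (2015) | $M(\log n)^2$ |
| Any rule that ignores the responses | at least $M\log n$ |
| This paper, $p=2$, every $d$ | $M(\log n)^{1/r}$, which is necessary |
| This paper, $p<2$, every $d$ | $M\log\log n$; order $M$ is necessary |

## 2 Tensor-product smoothing splines and basis selection

Fix integers $2\le t\le d$ and a real number $r>1$, and put $s=r/2$. Let $W^\alpha$ be the $d$-fold Hilbert tensor product of the Sobolev space $H^\alpha[0,1]$. Let $\mathcal H$ consist of the elements of $W^s$ that are sums of functions of at most $t$ variables.

Write $V(f)=\int f^2$. We consider any quadratic penalty $J\ge0$ for which $V+J$ is equivalent on $\mathcal H$ to the squared norm of $W^s$. Tensor-product cubic splines with interactions up to order $t$ are the case $r=4$.

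Decompose $\mathcal H=\mathcal N_J\oplus\mathcal H_J$, where $\mathcal N_J$ is the null space of $J$ and has dimension $m_0$. Let $R_J$ be the reproducing kernel of $(\mathcal H_J,J)$. Given centres $x_1^*,\ldots,x_q^*$, the restricted estimator $\hat\eta_E$ minimizes (1) over

$$
\mathcal H_E=\mathcal N_J\oplus\operatorname{span}\{R_J(x_j^*,\cdot):j\le q\}.
$$

There is a complete system of eigenfunctions $\phi_\nu$, orthonormal for $V$ and orthogonal for $J$, with $J(\phi_\nu)=\rho_\nu\uparrow\infty$. Put $\omega_\nu=(1+\rho_\nu)^{1/r}$. The min–max principle and the usual count of a hyperbolic cross (Dũng et al., 2018) give

$$
\#\{\nu:\omega_\nu\le L\}\asymp L(\log L)^{t-1}\qquad(L\to\infty). \tag{2}
$$

From now on,

$$
M=\lambda^{-1/r},\qquad N=M(\log M)^{t-1}.
$$

Thus $N$ is the order of the effective dimension $\sum_\nu(1+\lambda\rho_\nu)^{-1}$. Meng et al. (2020) absorb the logarithm by lowering $r$ slightly, whereas we keep it explicit.

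## 3 Response-guided space-filling basis selection

### 3.1 Motivation and notation

We identify a function with the signed measure that has it as density, and write $v_\nu=\int\phi_\nu\,dv$. Let $\mu$ be a signed measure on the centres that annihilates $\mathcal N_J$, and let $g=\int R_J(x,\cdot)\,d\mu(x)$. Then $J(g,f)=\int f\,d\mu$ on both $\mathcal H_J$ and $\mathcal N_J$, so

$$
\rho_\nu g_\nu=\mu_\nu. \tag{3}
$$

Approximating $\eta$ from $\mathcal H_E$ therefore amounts to approximating $\sum_\nu\rho_\nu\eta_\nu\phi_\nu$ by a measure with $q$ atoms. The weights supply only $q$ parameters. However, the choice of each location carries about $\log n$ bits, and our method uses these bits.

Let $P_kv=\sum_{\omega_\nu<2^k}v_\nu\phi_\nu$, so that $P_0=0$. Define

$$
\|v\|_\alpha^2=\sum_\nu\omega_\nu^{2\alpha}v_\nu^2,\qquad
\|v\|_{(k)}^2=\sum_\nu v_\nu^2\min\{(2^k/\omega_\nu)^{2/3},(2^k/\omega_\nu)^r\}.
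$$

Note that

$$
\|v\|_{(k)}\le2^{\alpha k}\|v\|_{-\alpha}\qquad(1/3\le\alpha\le s). \tag{4}
$$

Square brackets denote root mean squares, as in $[v]_\alpha=(E\|v\|_\alpha^2)^{1/2}$. A norm without a subscript is the $L_2$ norm. Constants $c,C>0$ depend only on the model and on fixed parameters.

On $[0,1)$, let $\mathcal E_a$ average over dyadic intervals of length $2^{-a}$. Put $\Delta_0=\mathcal E_0$ and $\Delta_a=\mathcal E_a-\mathcal E_{a-1}$. For a multi-index $a$, take tensor products and call $|a|=\sum_i a_i$ the level. The Haar norms are

$$
\langle v\rangle_\alpha^2=\sum_a2^{2\alpha|a|}\|\Delta_av\|^2 .
$$

### 3.2 Space-filling designs that carry a signal

A dyadic rectangle with sides $2^{-a}$ and $2^{-b}$ has *shape* $(a,b)$ and *level* $a+b$. Attach an integer $\mathsf n(e)\ge0$ to every rectangle $e$ of level $k$. Suppose that, in each rectangle of level $k-1$, the lower and upper halves have the same total as the left and right halves.

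Give $e$ an ordered list of $\mathsf n(e)$ slots. In each rectangle of level $k-1$, list the slots of the lower and then the upper half. Match them in order with those of the left and then the right half. This links the slots into *threads* $e_0,\ldots,e_k$, where $e_a$ has shape $(a,k-a)$.

The rectangles of a thread intersect in a square of side $2^{-k}$. Place one point at its lower left corner. Each $e$ then contains exactly $\mathsf n(e)$ points, counted with multiplicity. Constant counts give copies of the Hammersley design. Varying the counts lets about $2^k$ points encode about $k2^k$ Haar coefficients.

Our second design is sampled from Riesz products $\prod_a(1+g_a)$, where the bounded function $g_a$ oscillates on rectangles of shape $(a,k-a)$. For well-separated indices, this density has bounded averages on rectangles of area $2^{-k}$, yet its expansion contains every $g_a$.

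Both designs build on the two-dimensional small ball inequality of Talagrand (1994). The Riesz product technique for that inequality is due to Temlyakov (1995). Bilyk and Feldheim (2017) showed that binary nets correspond to sign patterns of Haar coefficients.

### 3.3 Main algorithm

A *sampler of type* $\beta$ is a family of procedures $\mathcal A_k$, $k\ge0$, that read independent uniform points. Given $u=P_ku$, the procedure returns a signed measure on some of the points read, such that

$$
[u-\mathcal A_ku]_{(k)}\le C_0\,2^{\beta k}\|u\|_{-\beta}. \tag{5}
$$

Lemmas 2 and 3 below build samplers from the two designs. They read the predictors of the second half of the sample, in order and without reuse. If those run out, selection stops.

- *Step 1.* With $n_1=\lceil n/2\rceil$, compute $\tilde\eta_\nu=n_1^{-1}\sum_{i\le n_1}y_i\phi_\nu(x_i)$ for $\omega_\nu<M$. Set $\tilde\eta=\sum\tilde\eta_\nu\phi_\nu$ and $u=\sum\rho_\nu\tilde\eta_\nu\phi_\nu$.

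- *Step 2.* If $p<2$ or $t=2$, set
$$
m=\lceil\log_2M\rceil,\qquad\beta=\min\{1/4,(2-p)s\},\qquad u_0=u.
$$
Otherwise set $m=\lceil\log_2\{M(\log M)^{1/r}\}\rceil$ and $\beta=1/4$. In that case, also keep the next $Q=2^m(m+1)^{t-2}$ points $z_i$, and put
$$
\mu_{-1}=Q^{-1}\sum_i u(z_i)\delta_{z_i},\qquad u_0=P_m(u-\mu_{-1}).
$$

- *Step 3.* Take a sampler of type $\beta$ and a large fixed integer $b$. For $j=0,\ldots,m$, set
$$
\mu_j=\mathcal A_{m-j+b}u_j,\qquad u_{j+1}=P_{m-j}(u_j-\mu_j).
$$

- *Step 4.* Fix $m_0$ points at which interpolation from $\mathcal N_J$ is unique. Take fixed neighbourhoods of them on which the interpolation matrix has a uniformly bounded inverse, and keep one observation from each.

- *Step 5.* Minimize (1) over $\mathcal H_E$, using all the data and all the points kept.

Resampling a residual, as in Step 3, is the idea behind the golfing scheme of Gross (2011) and the multilevel method of Krieg (2019).

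## 4 Convergence rates and the essential number of basis functions

We use three conditions.

*Condition 1.* The $x_i$ are independent and uniform on $[0,1]^d$. The errors are independent of them and of each other, with mean zero and variance $\sigma^2$.

*Condition 2.* The space $\mathcal H$ and the penalty $J$ are as in Section 2.

*Condition 3.* $\lambda\to0$ and $M=O(n^\gamma)$ for some $\gamma<1/t$.

We do not assume Condition 4 of Meng et al. (2020), which bounds the Hardy–Krause variation of all products $\phi_\nu\phi_{\nu'}$ by one constant. In fact, no infinite orthonormal system satisfies it. For large $q$, take $q$ points with star discrepancy at most $q^{-3/4}$. The empirical Gram matrix of $\phi_1,\ldots,\phi_{2q}$ has rank at most $q$, so its squared Frobenius distance from the identity is at least $q$. The Koksma–Hlawka inequality would make that quantity $O(q^{1/2})$.

All proofs are in the Supplementary Material. Write

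$$
\Lambda(k)=2^k(k+1)^{t-2}\log(k+2).
$$

The first lemma concerns design points that may be placed freely.

**Lemma 1.** *Let $0<\beta\le1/4$, $k\ge0$ and $u\in L_2[0,1]^t$. There is a measure $\mu=\sum_zw_z\delta_z$ with at most $C\Lambda(k)$ atoms in $[0,1)^t$ such that, for all $\tau\in(1/2,1)$ and $\delta>0$,*

$$
\langle u-\mu\rangle_{-\tau}\le C_\tau2^{-(\tau-\beta)k}\langle u\rangle_{-\beta},
\qquad
\sum_zw_z^2\le C_\delta2^{-(1-2\beta-\delta)k}\langle u\rangle_{-\beta}^2 .
$$

The next two lemmas select actual observations. The exponent in the number of points read does not involve $d$.

**Lemma 2.** *Assume Condition 2. For $0<\beta\le1/4$ and $\delta>0$, there is a sampler of type $\beta$ that keeps at most $C\Lambda(k)$ points and reads at most $C2^{(t+\delta)k}$ points on average.*

**Lemma 3.** *Assume Condition 2 with $t=2$. For $\delta>0$, there is a sampler of type $0$ that keeps at most $C2^k(k+1)^{1/r}$ points and reads at most $C2^{(2+\delta)k}$ points on average.*

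Step 3 converts (5) into bounds in the two norms needed for estimation.

**Lemma 4.** *Let $0\le\beta\le1/4$ and $u_0=P_mu_0$. If $b$ is a sufficiently large constant, then*

$$
\Big[u_0-\sum_{j=0}^m\mu_j\Big]_{-\alpha}\le2^{-(\alpha-\beta)m}\|u_0\|_{-\beta}\qquad(\alpha=s,r).
$$

Our main result follows.

**Theorem 1.** *Assume Conditions 1–3. Let $\eta_0\in\mathcal H$ satisfy $\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2<\infty$ for some $p\in[1,2]$. The algorithm selects $q$ observations, where*

$$
q\le C\times
\begin{cases}
M(\log M)^{t-2}\log\log M,&p<2,\\
M(\log M)^{1/r},&p=2,\ t=2,\\
M(\log M)^{t-2+1/r}\log\log M,&p=2,\ t\ge3.
\end{cases}
$$

*In every case $q=o(N)$. Uniformly over sets on which $\|\eta_0\|_{ps}$ is bounded,*

$$
(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(N/n+\lambda^p).
$$

*In particular, if $t<pr+1$ and*

$$
\lambda\asymp\{(\log n)^{t-1}/n\}^{r/(pr+1)}, \tag{6}
$$

*then the error is $O_p[\{(\log n)^{t-1}/n\}^{pr/(pr+1)}]$.*

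This is the full-sample rate, including its logarithmic factor; see Lin (2000) for $p=1$. The inequality $t<pr+1$ restricts only the interaction order, and it always holds for $t=2$. The proof also covers the rule that minimizes (1) over all subsets of observations of the stated size, which requires no eigenfunctions.

The second theorem shows how little can still be gained.

**Theorem 2.** *Assume Conditions 1 and 2, and let $\lambda$ satisfy (6). Suppose a possibly randomized rule selects at most $q\ge1$ centres and achieves $(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(\lambda^p)$ uniformly over $\|\eta_0\|_{ps}\le1$. Then, for large $n$:*

*(a) if the rule does not use the responses, $q\ge cN$;*

*(b) if the centres are observations, $q\ge cN/\log n$;*

*(c) if $p=2$, then $q\ge cM(\log n)^{1/r}$, even if the centres may lie anywhere in the cube and depend on $\eta_0$.*

Take cubic splines with two-way interactions, in any dimension. For $p=2$, the essential number has exact order $n^{1/9}(\log n)^{5/36}$, while rules that ignore the responses need order $n^{1/9}(\log n)^{8/9}$. For $p=1$, order $(n/\log n)^{1/5}\log\log n=o(n^{1/5})$ suffices.

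The gain over $N$ is logarithmic, and part (b) shows that it has to be. Two gaps remain: a factor $\log\log n$ when $p<2$, and a factor $(\log n)^{1/r}\log\log n$ when $p=2$ and $t\ge3$. We make no claim for additive or thin-plate splines. Our results concern the order of $q$. We have not optimized constants, analysed the numerical cost of selection, or run experiments.

## Supplementary Material

### S1 Preliminary estimates

Let $\mathsf P$ be the $L_2$ projection onto sums of functions of at most $t$ variables. It is a polynomial in the coordinate averaging operators, so it is bounded on every $W^\alpha$. Interpolation of complemented subspaces (Triebel, 1978, §1.17.1), between $\alpha=0$ and $\alpha=s$, gives

$$
\|f\|_\alpha\asymp\|f\|_{W^\alpha}\qquad(f\in\mathsf PW^\alpha,\ 0\le\alpha\le s).
$$

On an interval, $\langle f\rangle_\alpha\le C\|f\|_{H^\alpha}$ for $0\le\alpha<1$, and the reverse inequality holds for $0\le\alpha<1/2$ (Cohen, 2003, Ch. 3). Both inequalities pass to Hilbert tensor products.

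Outside S2, fix $\tau$ with $1/2<\tau<\min(1,s)$. For finite signed measures $v$ on $[0,1)^d$, functions $u\in\mathcal H$ and $0\le\beta\le1/4$, duality gives

$$
\|v\|_{-\tau}\le C\langle v\rangle_{-\tau},\qquad
\langle u\rangle_{-\beta}\le C\|u\|_{-\beta}. \tag{7}
$$

For the first inequality, the dyadic averages of $f\in\mathcal H$ converge uniformly, so $|\int f\,dv|\le\langle f\rangle_\tau\langle v\rangle_{-\tau}$. For the second, use $\int uf=\int u\,\mathsf Pf$.

Now let $f=P_kf$. Then $\Delta_af=0$ if $a$ has more than $t$ nonzero entries, and $\|\Delta_af\|_\infty\le2^{|a|/2}\|\Delta_af\|$. Cauchy–Schwarz over the remaining $a$ yields

$$
\|f\|_\infty^2\le
\sum_a\frac{2^{|a|}}{1+2^{2\tau(|a|-k)}}
\big(\|f\|^2+2^{-2\tau k}\langle f\rangle_\tau^2\big)
\le C2^k(k+1)^{t-1}\|f\|^2 .
$$

Equivalently,

$$
\sup_x\sum_{\omega_\nu<2^k}\phi_\nu(x)^2\le C2^k(k+1)^{t-1}. \tag{8}
$$

Summing over dyadic ranges of $\omega_\nu$, and using $2/3<1<r$, gives

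$$
\sup_x\|\delta_x\|_{(k)}^2\le C2^k(k+1)^{t-1},\qquad
\sup_x\sum_\nu\frac{\phi_\nu(x)^2}{1+\lambda\rho_\nu}\le CN. \tag{9}
$$

In particular, $\sup_x\|\delta_x\|_{-s}\le C$.

### S2 Proof of Lemma 1

Let $0\le l\le k$, $D=k-l$ and $H=D+1$. We first show that every Haar sum $u$ of exact level $l$ admits a measure $\mu$ on the grid $2^{-k}\mathbb Z^t\cap[0,1)^t$ with

$$
\#\operatorname{supp}\mu\le CH^C2^k(l+1)^{t-2}\log(l+2),\qquad
\langle u-\mu\rangle_{-\tau}\le C_\tau H^C2^{-\tau k}\|u\|. \tag{10}
$$

The construction does not depend on $\tau$.

*Part 1: signed sums in two variables.* Normalize each Haar function $h$ to have absolute value one on its support $R_h$. Let $v=\sum_{h\in S}\pm h$, where $S$ is a set of Haar functions of level $l$. For a rectangle $e$ of level $k$, put $F(e)=2^k\int_ev$.

If $e$ has shape $(a',b')$, only Haar blocks $(a,b)$ with $a\le a'$ and $b\le b'$ contribute to $F(e)$. There are at most $H$ such blocks, and each contributes $0$ or $\pm1$. Thus $F(e)$ is an integer with $|F(e)|\le H$. Moreover, if $F(e)\ne0$, then $e$ and its dyadic parents lie in some $R_h$ with $h\in S$.

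Apply Section 3.2 with counts $H+F(e)$ and again with counts $H$. Let $\mu_S$ be the difference of the two counting measures. Then

$$
\mu_S(e)=F(e),\qquad|\mu_S|(e)\le3H. \tag{11}
$$

We claim that, for every dyadic rectangle $Q$ of level at least $k$,

$$
\mu_S(Q)=0\quad\text{unless }Q\subset R_h\text{ for some }h\in S. \tag{12}
$$

Suppose first that $Q$ has shape $(a,b)$ with $a,b\le k$. A thread places its point in $Q$ exactly when it passes through the rectangles $e_i\supset Q$ of shape $(i,k-i)$ for $k-b\le i\le a$. The number of such threads depends only on the counts of these $e_i$ and of the halves of the level $k-1$ rectangles that link them. Those linking rectangles also contain $Q$. If $Q$ lies in no $R_h$, all the relevant counts equal $H$ in both designs, which proves (12).

For general $(a,b)$, enlarge $Q$ to shape $(\min\{a,k\},\min\{b,k\})$. The original rectangle contains either all or none of the grid points of the enlarged one, so (12) follows.

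*Part 2: real coefficients in two variables.* Let $u=\sum\alpha_hh$ with $\|u\|^2=\sum\alpha_h^2|R_h|=1$. Put $T=D+\lceil\log_2(l+2)\rceil$.

Each $h$ with $|\alpha_h|\ge1$ forms its own class, with weight $|\alpha_h|$. The areas of these supports sum to at most one. For the other $h$, truncate the binary expansion of $|\alpha_h|$ after $T$ digits. Those whose $j$th digit is one form a class with weight $2^{-j}$.

We obtain $u=\sum_jw_jv_j+u'$, where $v_j$ is a signed sum over the class $S_j$, and

$$
\sum_{j:h\in S_j}w_j\le|\alpha_h|,\qquad
\|u'\|\le2^{-T}(l+1)^{1/2}\le2^{-D}.
$$

Set $\mu=2^{-k}\sum_jw_j\mu_{S_j}$. By (11), a digit class uses at most $3H2^k$ atoms. By (11) and (12), a singleton class uses at most $3H2^k|R_h|$. The total is at most $3H2^k(T+1)$.

The Haar blocks of $\mu$ and $u-u'$ agree up to level $k$. To bound the higher levels, put $m_h=2^{-k}\sum_{j:h\in S_j}w_j|\mu_{S_j}|$. For $Q$ of level $i>k$, (11) and (12) give

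$$
|\mu(Q)|\le\sum_{h:R_h\supset Q}m_h(Q),\qquad
m_h(Q)\le3H2^{-k}|\alpha_h|,\qquad
m_h(R_h)\le3H|R_h||\alpha_h|.
$$

At most $i-l+3$ supports contain a given $Q$. At most $i-l+3$ shapes of level $i$ fit inside a given $R_h$. Cauchy–Schwarz therefore gives

$$
\sum_{Q\text{ of level }i}\mu(Q)^2\le9H^2(i-l+3)^22^{-k}.
$$

Since $\|\Delta_a\mu\|^2\le2^{|a|}\sum_{Q\text{ of shape }a}\mu(Q)^2$, it follows that

$$
\langle u-\mu\rangle_{-\tau}^2
\le2^{-2\tau l-2D}+9H^2\sum_{i>k}(i-l+3)^22^{i-k-2\tau i}
\le C_\tau H^42^{-2\tau k}.
$$

This proves (10) for $t=2$.

*Part 3: more variables.* We use induction and the combination formula of Smolyak (1963). In one variable, let $Z_j$ move the mass of each dyadic interval of length $2^{-j}$ to its left endpoint. Put $S_i=\sum_aZ_{a+i}\Delta_a$ for $i\ge0$, and $S_{-1}=0$.

The $j$th Haar block of $(I-Z_{a+i})\Delta_av$ vanishes for $j\le a+i$. For larger $j$, its norm is at most $2^{(j-a-i)/2}\|\Delta_av\|$. As $\tau>1/2$, Young's convolution inequality gives

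$$
\langle(I-S_i)v\rangle_{-\tau}\le C_\tau2^{-\tau i}\langle v\rangle_{-\tau}. \tag{13}
$$

Expand $u=\sum_\psi u_\psi\otimes\psi$ in the orthonormal Haar basis of the last variable. If $\psi$ has level $a$, then $u_\psi$ has level $l-a$. For $0\le i\le D$, replace each $u_\psi$ by its approximation from (10) at resolution $l-a+i$, and call the sum $U_i$. By orthogonality,

$$
\langle u-U_i\rangle_{-\tau}\le C_\tau H^C2^{-\tau(l+i)}\|u\|.
$$

With $S_i$ acting on the last variable, set $\mu=\sum_{i=0}^D(S_i-S_{i-1})U_{D-i}$. Then

$$
u-\mu=(I-S_D)u+\sum_{i=0}^D(S_i-S_{i-1})(u-U_{D-i}),
$$

and (13) gives the error bound in (10).

There are at most $2^a$ functions $\psi$ of level $a$, and $(S_i-S_{i-1})\psi$ has at most $2^{i+1}$ atoms. Each pair $(a,i)$ thus contributes at most $CH^C2^k(l+1)^{t-3}\log(l+2)$ atoms. Summing over the $(l+1)H$ pairs completes the induction.

*Part 4: all levels.* For general $u$, the level $l$ part has norm at most $2^{\beta l}\langle u\rangle_{-\beta}$. For each $l\le k$, apply (10) at resolution $k-\lfloor\beta(k-l)\rfloor$. Discard the levels above $k$.

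The number of atoms is at most $C\Lambda(k)\sum_{i\ge0}(i+1)^C2^{-\beta i}$. The error is at most

$$
C_\tau2^{-(\tau-\beta)k}\langle u\rangle_{-\beta}
\Big\{1+\sum_{i\ge0}(i+1)^C2^{-(1-\tau)\beta i}\Big\}.
$$

Both series converge. Finally, with $\mathcal E=\mathcal E_{(k,\ldots,k)}$,

$$
\begin{aligned}
\sum_zw_z^2=2^{-kt}\|\mathcal E\mu\|^2
&\le2^{1-kt}\big\{2^{2\tau kt}\langle\mu-u\rangle_{-\tau}^2+2^{2\beta kt}\langle u\rangle_{-\beta}^2\big\}\\
&\le C_\tau2^{(2\tau-1)(t-1)k-(1-2\beta)k}\langle u\rangle_{-\beta}^2 .
\end{aligned}
$$

Taking $\tau$ close to $1/2$ gives the bound on the weights. ∎

### S3 Proof of Lemma 2

Normalize so that $2^{\beta k}\|u\|_{-\beta}=1$. Put

$$
\zeta=\delta/(4d),\qquad k_*=\lceil(1+\zeta)k\rceil,\qquad k_0=\lceil2\zeta k\rceil,\qquad h=2^{-k_0}.
$$

Let $\upsilon$ be the uniform distribution on $[0,h)$.

*Reduction to $t$ variables.* We use an anchored decomposition (Kuo et al., 2010). Let $I_i$ integrate coordinate $i$ against $\upsilon$. In the expansion of $I=\prod_i\{I_i+(I-I_i)\}$, terms with more than $t$ factors $I-I_i$ vanish on $\mathcal H$. Hence, as functionals on $\mathcal H$,

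$$
u=\sum_{|A|\le t}c_A\,\tilde u_A,\qquad\tilde u_A=u_A\otimes\upsilon^{\otimes A^c}.
$$

Here $u_A$ is the marginal of $u$ on the coordinates $A$, and the $c_A$ are constants depending only on $A$, $d$ and $t$. It suffices to treat one $A$.

By (7), $\langle u_A\rangle_{-\beta}\le C2^{-\beta k}$. Apply Lemma 1 to $u_A$. If $|A|<t$, add dummy variables and then project the atoms back without merging them. Projection contracts the Haar norms. For a fixed $\delta'\in(0,(2\tau-1)\zeta)$, we obtain $\mu_A=\sum w_z\delta_z$ with

$$
\langle u_A-\mu_A\rangle_{-\tau}\le C2^{-\tau k},\qquad\sum w_z^2\le C2^{-(1-\delta')k}.
$$

*Moving to observations.* The cell of $z$ is the dyadic cube of side $2^{-k_*}$ containing $z$, times $[0,h)^{A^c}$. Read points until every atom has received its own point $X_z$ in its cell. The $X_z$ are independent and uniform on their cells.

Put $\mu^*=\sum w_z\delta_{X_z}$. Its mean is $\bar\mu=(\mathcal E_{(k_*,\ldots,k_*)}\mu_A)\otimes\upsilon^{\otimes A^c}$. Averaging contracts the Haar norms and removes only blocks of level above $k$. Since $\langle\upsilon\rangle_{-\tau}\le C$, this gives

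$$
\langle\tilde u_A-\bar\mu\rangle_{-\tau}\le C2^{-\tau k}. \tag{14}
$$

Let $\xi=\bar\mu-\mu^*$ and $v=\sum_{|a|\le k_*}\Delta_a\xi$. By independence, $E\|\Delta_a\xi\|^2\le2^{|a|}\sum w_z^2$. Consequently $E\|v\|^2\le C(k+1)^d2^{(\zeta+\delta')k}$, and

$$
2^{2\tau k}E\langle\xi-v\rangle_{-\tau}^2\le C(k+1)^d2^{\{\delta'-(2\tau-1)\zeta\}k}\le C. \tag{15}
$$

*Correcting the remaining noise.* Consider a Haar function in a block $a$ with $|a|\le k_*$. If $a_i\le k_0$ for all $i\notin A$, it is constant on every cell, so its coefficient in $\xi$ is zero. If $a_i>k_0$ for some $i\notin A$, its coefficient vanishes unless its support in coordinate $i$ lies in $[0,h)$.

Thus $v$ is supported on the set $U$ of points having some coordinate below $h$, and $|U|\le dh$. Take the next $2^k$ points $Y_i$ that fall in $U$, and put

$$
\mu^{**}=|U|2^{-k}\sum_iv(Y_i)\delta_{Y_i}.
$$

Given $v$, this measure has mean $v$. By (9),

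$$
E\|v-\mu^{**}\|_{(k)}^2\le C|U|(k+1)^{t-1}E\|v\|^2
\le C(k+1)^{2d}2^{(\delta'-\zeta)k}\le C. \tag{16}
$$

We have $\tilde u_A-\mu^*-\mu^{**}=(\tilde u_A-\bar\mu)+(\xi-v)+(v-\mu^{**})$. Combining (14)–(16) with (4) and (7) proves (5). At most $C\Lambda(k)$ points are kept.

*Points read.* If $|A|=t$, the cells are distinct, and hitting all of them takes at most $C(k+1)2^{tk_*+dk_0}$ points on average. If $|A|<t$, serving the atoms one at a time takes at most $C\Lambda(k)2^{(t-1)k_*+dk_0}$. The $Y_i$ take at most $2^{k+k_0}$. Each bound is at most $C2^{(t+\delta)k}$. ∎

### S4 Proof of Lemma 3

Call $(u,\pi)$ a *pair of size $L$ at level $m$* if $\pi$ is a positive probability density on the cube, $|u|\le L\pi$, and

$$
\int_Ru^2/\pi\le L^2|R|\quad\text{for all axis-parallel boxes }R\text{ in the cube with }|R|\ge2^{-m}.
$$

**Claim.** Given such a pair and an integer $K\ge1$, draw $Q=K2^m$ independent points $z_i$ from $\pi$. Put

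$$
\mu=Q^{-1}\sum_i(u/\pi)(z_i)\delta_{z_i},\qquad\xi=u-\mu,\qquad L_*=K^{-1/2}L.
$$

The draws determine a pair $(u',\pi')$ of size $C_1L_*$ at level $m$, with $\pi'\le C2^m$ and

$$
[\xi-u']_{-s}\le CL_*(m+1)^{1/2}2^{-sm}. \tag{17}
$$

The constants do not depend on $K$.

*Part 1: passage to a torus.* Let $\mathbb T=\mathbb R/2\mathbb Z$. We use the reflection of Hestenes (1941). Choose $c_1,\ldots,c_{\lceil s\rceil}$ with $\sum_jc_j(-1/j)^i=1$ for $0\le i<\lceil s\rceil$. Let $\chi$ be smooth, equal to one near $1$ and to zero near $2$. Put $Xf=f$ on $[0,1]$ and, on $(1,2)$,

$$
Xf(x)=\sum_jc_j\Big[\chi(x)f\Big(1-\frac{x-1}j\Big)+\{1-\chi(x)\}f\Big(\frac{2-x}j\Big)\Big].
$$

Then $X:H^s[0,1]\to H^s(\mathbb T)$ is bounded and $X1=1$. Write $X$ also for its tensor power, and $X^*$ for the adjoint on measures.

For a measure $v$ on $\mathbb T^d$ with Fourier coefficients $\hat v(\kappa)$, define

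$$
\|v\|_{\mathbb T}^2=\sum_\kappa|\hat v(\kappa)|^2\prod_i\max(1,|\kappa_i|)^{-r},
$$

where the sum is over $\kappa\in\mathbb Z^d$ with at most two nonzero entries. For $f\in\mathcal H$, the spectrum of $Xf$ lies in this set. Hence $\|X^*v\|_{-s}\le C\|v\|_{\mathbb T}$. Also $X^*\xi=\xi$, because $\xi$ is supported on the cube.

*Part 2: truncating the noise.* Let $\varphi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\varphi=1$ on $[0,1/2]$ and $\varphi=0$ on $[1,\infty)$. For $a\ge1$, let $D_a$ and $\tilde D_a$ have the Fourier multipliers

$$
\varphi(2^{-a}\kappa)-\varphi(2^{1-a}\kappa),\qquad
\varphi(2^{-a-1}\kappa)-\varphi(2^{2-a}\kappa).
$$

Let $D_0=\tilde D_0$ be the projection onto constants. Then $\sum_aD_a=I$ and $\tilde D_aD_a=D_a$. For $a\ge1$, the multiplier of $\tilde D_a$ vanishes outside $2^{a-3}<|\kappa|<2^{a+1}$. Both convolution kernels are bounded by $C2^a(1+2^a|x|)^{-2}$.

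Take tensor products over multi-indices $a$ with at most two nonzero entries. There are at most $C(l+1)$ such indices of level $l$.

For $|a|=l\le m$, the value $D_a\xi(x)$ is an average of $Q$ independent centred variables bounded by $CL2^l$. Each has variance at most $CL^22^l$, as is seen by tiling the cube with boxes of sides $2^{-a_i}$. Since $Q\ge2^l$, Rosenthal's inequality gives, for $\theta=4r+2$,

$$
E|D_a\xi(x)|^\theta\le C\{L_*2^{-(m-l)/2}\}^\theta .
$$

Truncate $D_a\xi$ at $\pm T_l$, where $T_l=L_*2^{-(m-l)/4}$. Apply $\tilde D_a$ and call the result $g_a$. Then $|g_a|\le C_2T_l$. From $(|y|-T)_+^2\le|y|^\theta T^{2-\theta}$ we get

$$
E\|D_a\xi-g_a\|^2\le CL_*^22^{-(r+1)(m-l)}.
$$

For $|a|=l>m$, the bound $E|\hat\xi(\kappa)|^2\le CL^2/Q$ gives $E\|D_a\xi\|^2\le CL_*^22^{l-m}$. The spectra have bounded overlap and $r>1$, so

$$
E\Big\|\xi-\sum_{|a|\le m}g_a\Big\|_{\mathbb T}^2\le CL_*^2(m+1)2^{-rm}. \tag{18}
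$$

*Part 3: Riesz products.* Fix a level $l\le m$, two coordinates, and a residue class modulo $G_l=m-l+10$. For integers $a\in[1,l-1]$ in this class, put $f_a=g_{(a,l-a)}/(C_2T_l)$. Define

$$
\Pi=\prod_a(1+f_a)=1+\sum_af_a+\sum_{a<a'}f_{a,a'},\qquad
f_{a,a'}=f_af_{a'}\prod_{a<a''<a'}(1+f_{a''}).
$$

Then $0\le\Pi\le2^m$. Since $G_l\ge10$, the spectrum of $f_{a,a'}$ in the two chosen coordinates satisfies

$$
2^{a'-4}<|\kappa_1|<2^{a'+2},\qquad2^{l-a-4}<|\kappa_2|<2^{l-a+2}. \tag{19}
$$

These sets are disjoint for different pairs $(a,a')$. If $a'-a=iG_l$, then $|f_{a,a'}|\le2^i$. Therefore

$$
\Big\|\sum_{a<a'}f_{a,a'}\Big\|_{\mathbb T}^2
\le C(m+1)\sum_{i\ge1}4^i2^{-r(l+iG_l)}\le C(m+1)2^{-rm}. \tag{20}
$$

We next show that, for every box $R\subset\mathbb T^d$,

$$
\int_R\Pi\le C\max(|R|,2^{-m}). \tag{21}
$$

By covering, it suffices to consider a rectangle in the two chosen coordinates with sides $2^{-i}$ and $2^{-j}$, where $i+j=m$. Its indicator is at most $C2^{-m}$ times a translated product of Fejér kernels of unit integral, with frequencies $|\kappa_1|<2^i$ and $|\kappa_2|<2^j$.

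A nonconstant term of $\Pi$ is orthogonal to this kernel unless all its indices lie in $[l-j-3,i+3]$. This follows from (19), which also holds for $f_a$ with $a'=a$. That interval is shorter than $G_l$. Only the constant and at most one $f_a$ contribute, which proves (21).

*Part 4: the new pair.* Let $\sum'$ run over the indices with $|a|\le m$ and at most one nonzero entry. Summing over all the products above, set

$$
u''=\sum C_2T_l(\Pi-1)+{\sum}'g_a,\qquad
w=\sum C_2T_l(\Pi+1)+{\sum}'C_2T_{|a|}.
$$

There are at most $CG_l$ products of level $l$, and $\sum_lG_lT_l\le CL_*$. Thus (18) and (20) prove (17) for $u'=X^*u''$. Moreover, by (21),

$$
|u''|\le w\le C2^mL_*,\qquad\int_Rw\le CL_*\max(|R|,2^{-m}).
$$

The operator $X^*$ is a fixed finite sum of bounded multiplications, each followed by an invertible coordinatewise affine change of variables. Replace the multipliers by their absolute values and apply the resulting operator to $w$. This gives $w^*\ge|u'|$ on the cube, with the same two upper bounds as $w$.

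Let $\pi'$ be proportional to $w^*+L_*$. Its normalizing constant lies between $L_*$ and $CL_*$. Hence $\pi'\le C2^m$ and $|u'|\le CL_*\pi'$. For $|R|\ge2^{-m}$,

$$
\int_Ru'^2/\pi'\le CL_*\int_Rw^*\le CL_*^2|R|.
$$

This proves the claim.

*Part 5: iteration.* Given $u=P_ku\ne0$, put

$$
m=k+\lceil r^{-1}\log_2(k+1)\rceil,\qquad\pi=(1+u^2/\|u\|^2)/2.
$$

Then $(u,\pi)$ has size $L=\sqrt2\|u\|$ at every level, and $\pi\le C2^k(k+1)$ by (8).

Fix $K$ with $C_1K^{-1/2}\le2^{-s-1}$. Apply the claim successively at levels $m,m-1,\ldots,0$. The input at level $m-j$ has size $2^{-(s+1)j}L$. The last output has $L_1$ norm at most $2^{-sm}L$, so its $\|\cdot\|_{-s}$ norm is at most $C2^{-sm}L$.

Let $\mathcal A_ku$ be the sum of the sampled measures. It has at most $2K2^m\le C2^k(k+1)^{1/r}$ atoms. Summing (17) gives

$$
[u-\mathcal A_ku]_{-s}\le C(m+1)^{1/2}2^{-sm}\|u\|\le C2^{-sk}\|u\|_0 .
$$

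By (4), this proves (5) with $\beta=0$.

All the densities used are bounded by $C2^m(m+1)$. Rejection sampling therefore obtains all the draws from at most $C4^m(m+1)\le C2^{(2+\delta)k}$ uniform points on average. ∎

### S5 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Put $i=m-j$ and $v_j=u_j-\mu_j$. Comparing the weights in the norms shows that, for $\alpha\ge s$,

$$
\max\big\{2^{\beta i}\|P_iv_j\|_{-\beta},\ 2^{\alpha i}\|(I-P_i)v_j\|_{-\alpha}\big\}
\le2^{-b/3}\|v_j\|_{(i+b)}.
$$

Choose $b\ge1$ so that $C_02^{-(1/3-\beta)b}\le\vartheta$, where $\vartheta=2^{-r-1}$. Applying (5) conditionally on the past gives

$$
[u_{j+1}]_{-\beta}\le\vartheta[u_j]_{-\beta},\qquad
[(I-P_i)v_j]_{-\alpha}\le\vartheta^{j+1}2^{-(\alpha-\beta)(m-j)}\|u_0\|_{-\beta}.
$$

Since $u_{m+1}=0$, we have $u_0-\sum_j\mu_j=\sum_j(I-P_{m-j})v_j$. Summing the geometric series proves the lemma. ∎

*Proof of Theorem 1.* The bounds on $q$ follow by summing those of Lemmas 2 and 3 over $k\le m+b$ and adding the points from Steps 2 and 4.

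For the analysis, extend the predictors to an infinite independent uniform sequence. After each stopping time, the unread points are independent of the past. The expected number read is $O(M^{t+2\delta})$, which is $o(n)$ for small $\delta$ by Condition 3. With probability tending to one, no added point is needed. We may therefore analyse the extended procedure.

Write $\mathcal R=N/n+\lambda^p$.

*The pilot.* Each $\tilde\eta_\nu$ is unbiased, with variance at most $(\sigma^2+\|\eta_0\|_\infty^2)/n_1\le C/n$. By (2), there are $O(N)$ of them. Also $1+\lambda\rho_\nu\le2\max\{1,(\omega_\nu/M)^{pr}\}$. Hence

$$
E(V+\lambda J)(\tilde\eta-\eta_0)\le C\mathcal R,\qquad
\lambda^pE\|\tilde\eta\|_{ps}^2\le C\mathcal R. \tag{22}
$$

*The selected measure.* Let $\mu$ be the sum of all the $\mu_j$, including $\mu_{-1}$ when it is used. Put $\beta_0=\min\{1/4,(2-p)s\}$. We claim that, conditionally on the pilot,

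$$
[u-\mu]_{-\alpha}\le CM^{\beta_0-\alpha}\|u\|_{-\beta_0}\qquad(\alpha=s,r). \tag{23}
$$

If $p<2$ or $t=2$, this is Lemma 4. Otherwise $\beta_0=0$. In that case (8) shows that $\xi=u-\mu_{-1}$ satisfies $E\|P_i\xi\|_0^2\le C2^i(i+1)^{t-1}\|u\|^2/Q$ for every $i$. Summing over dyadic ranges gives

$$
[P_m\xi]_{-1/4}\le Cm^{1/2}2^{-m/4}\|u\|,\qquad
[(I-P_m)\xi]_{-\alpha}\le Cm^{1/2}2^{-\alpha m}\|u\|.
$$

Lemma 4 now bounds $[u-\mu]_{-\alpha}$ by $Cm^{1/2}2^{-\alpha m}\|u\|$. By the choice of $m$, this is at most $CM^{-\alpha}\|u\|$, which proves (23).

Since $r-\beta_0-ps\ge0$, we have $\|u\|_{-\beta_0}\le M^{r-\beta_0-ps}\|\tilde\eta\|_{ps}$. Thus (22) and (23) give

$$
E\{\|u-\mu\|_{-r}^2+\lambda\|u-\mu\|_{-s}^2\}\le C\mathcal R. \tag{24}
$$

*An approximant in $\mathcal H_E$.* The function $u$ annihilates $\mathcal N_J$. We can therefore make $\mu$ annihilate $\mathcal N_J$ by adding weights at the points of Step 4, of total absolute size at most $C\|u-\mu\|_{-r}$. Since $\|\delta_x\|_{-s}\le C$, the bound (24) remains true.

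Let $g=\int R_J(x,\cdot)\,d\mu(x)$, shifted by an element of $\mathcal N_J$ so that $g_\nu=\tilde\eta_\nu$ whenever $\rho_\nu=0$. Then $g\in\mathcal H_E$, and by (3),

$$
(V+\lambda J)(g-\tilde\eta)=\sum_{\rho_\nu>0}(\rho_\nu^{-2}+\lambda\rho_\nu^{-1})(\mu_\nu-u_\nu)^2 .
$$

Here $\rho_\nu^{-1}\le C\omega_\nu^{-r}$. So (22) and (24) yield $E(V+\lambda J)(g-\eta_0)\le C\mathcal R$.

*The estimator.* Define

$$
\|f\|_*^2=(V+\lambda J)(f),\qquad
V_n(f)=\frac1n\sum_if(x_i)^2,\qquad
\ell(f)=\frac1n\sum_i\varepsilon_if(x_i)-\lambda J(\eta_0,f).
$$

Work in the $\|\cdot\|_*$-orthonormal basis $(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$. By (9), the expected squared Hilbert–Schmidt norm of $V_n-V$ is at most $CN^2/n$, which tends to zero. With probability tending to one, therefore,

$$
\tfrac12\|f\|_*^2\le(V_n+\lambda J)(f)\le\tfrac32\|f\|_*^2\qquad\text{for all }f\in\mathcal H.
$$

The dual norm of $\ell$ over the whole of $\mathcal H$ satisfies

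$$
E\|\ell\|_*^2=\frac{\sigma^2}n\sum_\nu\frac1{1+\lambda\rho_\nu}
+\sum_\nu\frac{(\lambda\rho_\nu)^2\eta_{0,\nu}^2}{1+\lambda\rho_\nu}\le C\mathcal R,
$$

because $x^2/(1+x)\le x^p$ for $x\ge0$.

Up to a constant, criterion (1) at $\eta_0+f$ equals $(V_n+\lambda J)(f)-2\ell(f)$. Its value at $\hat\eta_E$ is at most its value at $g$. On the event above, it follows that

$$
\|\hat\eta_E-\eta_0\|_*^2\le C(\|g-\eta_0\|_*^2+\|\ell\|_*^2)=O_p(\mathcal R).
$$

The bounds on $V_n$ and $\ell$ hold on all of $\mathcal H$, so the dependence of $\mathcal H_E$ on the data causes no difficulty. ∎

### S6 Proof of Theorem 2

*Parts (a) and (b).* We use the standard dimension and counting arguments for widths. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^K$, and put

$$
\eta_0=\omega_K^{-ps}\sum_{\nu\le K}\theta_\nu\phi_\nu .
$$

Then $\|\eta_0\|_{ps}\le1$.

Fix a function space of dimension at most $K/8$, and project it onto $\operatorname{span}\{\phi_1,\ldots,\phi_K\}$. This does not increase its $L_2$ distance from $\eta_0$. The length of the projection of $\theta$ onto the resulting subspace is a 1-Lipschitz function of $\theta$ with mean at most $8^{-1/2}$. By concentration on the sphere, the squared distance from $\eta_0$ to the space is at least $\omega_K^{-pr}/2$, except with probability $2e^{-cK}$.

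In case (a), $\mathcal H_E$ is independent of $\theta$, and we take $K=\lceil C(q+m_0)\rceil$. In case (b), given the predictors, there are at most $(n+1)^q$ possible spaces. We take $K=\lceil C(q+m_0)\log n\rceil$ and use a union bound.

In both cases, some fixed $\eta_0$ in the unit ball satisfies $V(\hat\eta_E-\eta_0)\ge\omega_K^{-pr}/2$ with probability at least $1/2$. The assumed rate forces $\omega_K\ge cM$. By (2), $K\ge cN$.

*Part (c).* We adapt the empty-rectangle argument of Roth (1954), as used for cubature by Bykovskii and Temlyakov (see Dũng et al., 2018, Ch. 8).

Choose disjoint congruent dyadic squares $B_0,\ldots,B_{m_0}$ in the first two coordinates, and regard them as cylinders in the cube. Take them so small that the $L_2$ norm on the complement $B_*$ of their union is a norm on $\mathcal N_J$. There are then $\xi_i\in\mathcal N_J$ such that $u^{(i)}=1_{B_i}-\xi_i1_{B_*}$ annihilates $\mathcal N_J$. Put

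$$
\eta^{(i)}=\sum_{\rho_\nu>0}\rho_\nu^{-1}u^{(i)}_\nu\phi_\nu .
$$

These fixed functions satisfy $\|\eta^{(i)}\|_{2s}\le C$ and $J(\eta^{(i)},f)=\int u^{(i)}f$ for $f\in\mathcal H$.

For each $i$, let $g_i$ belong to any space $\mathcal H_E$ with at most $q$ centres. Pool all these centres, and choose $k$ with

$$
2(m_0+1)q\le2^k|B_0|<4(m_0+1)q.
$$

At least $ck$ shapes $(a,k-a)$ fit inside $B_i$. For each shape, at least half of the rectangles in $B_i$ have no projected centre in their interior. Fix a nonzero smooth bump $\psi\ge0$ supported in the open unit square. Let $f_{i,a}$ be the sum of its affine copies on these rectangles, and put $f_i=\sum_af_{i,a}$. Then $f_i$ vanishes at every centre, and $\int f_i\ge ck$.

In periodic Sobolev norms, differentiation and interpolation give

$$
\|f_{i,a}\|_{H^r\otimes L_2}\le C2^{ra},\qquad
\|f_{i,a}\|_{L_2\otimes H^r}\le C2^{r(k-a)}.
$$

For $a\le a'$, Cauchy–Schwarz on the Fourier coefficients bounds the $H^s\otimes H^s$ inner product of $f_{i,a}$ and $f_{i,a'}$ by $C2^{rk-r(a'-a)}$. Summing gives $J(f_i)\le Ck2^{rk}$.

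Since $\mathcal H_J$ has codimension $m_0$, it contains some $f=\sum_ib_if_i$ with $\max_i|b_i|=1$. By the reproducing property, $J(g_i,f)=0$ for every $i$. For an index with $|b_i|=1$,

$$
ck\le|J(\eta^{(i)}-g_i,f)|\le J(\eta^{(i)}-g_i)^{1/2}(Ck2^{rk})^{1/2}.
$$

The $g_i$ were arbitrary. Hence, for each $q$, one of the functions $\eta^{(i)}$ satisfies

$$
J(\eta^{(i)}-g)\ge cq^{-r}\log(2q)
$$

for every $g$ built from at most $q$ centres. After rescaling that function into the unit ball, the assumed rate gives $q^{-r}\log(2q)\le C\lambda$. This implies first $q\ge cM$, and then $q\ge cM(\log n)^{1/r}$. ∎
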